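# The Exact Sparsity Threshold of Federated Nonconvex Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated hard thresholding competes with the best $\tau^*$-sparse model by keeping order $\kappa^2\tau^*$ coordinates, where $\kappa$ is the condition number, and its guarantee contains an additive bias. On centralized data, $O(\kappa\tau^*)$ coordinates suffice with no bias. This raises the question of whether the federated guarantee can be improved as far.

We show that it cannot, and we find the exact limit. Consider $N$ clients with smooth, strongly convex, $\mathcal B$-locally dissimilar losses. Allow subexponentially many gradient evaluations and communication sublinear in the dimension. Then matching the best $\tau^*$-sparse objective value takes $(\kappa R+o(1))\tau^*$ coordinates, where
$$R=\min\Big\{\frac{N\kappa}{N+\kappa-1},\ 1+\sqrt{(N-1)(\mathcal B^2-1)}\Big\}.$$
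The lower bound is unconditional and covers all randomized interactive algorithms. For every $\mathcal B>1$, the factor $\kappa R$ tends to $\kappa^2$ as $N$ grows. One algorithm attains the threshold, and a second comes within a factor of four under restricted convexity and smoothness.

## I. Introduction

In federated sparse learning, $N$ clients hold private losses $f_1,\dots,f_N$ and cooperate through a server to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x)\quad\text{subject to}\quad \|x\|_0\le\tau^*. \tag{1}$$
Since (1) is intractable in general, an algorithm may return a vector with $\tau\ge\tau^*$ nonzero entries, which is then compared with a solution $x^*$ of (1). The ratio $\tau/\tau^*$ measures how much larger the learned model has to be.

Tong, Liang, Zhu and Bi [1] introduced Fed-HT and FedIter-HT for this problem. They assume a condition number $\kappa$ and a bound $\mathcal B$ on the dissimilarity of the local gradients. For $\tau$ of order $\kappa^2\tau^*$, they bound $E[f(x_T)-f(x^*)]$ by a geometrically decaying term plus a bias. For FedIter-HT, whose messages are all sparse, the bias is proportional to the squared norm of the $2N\tau$ largest entries of $\nabla f(x^*)$. The later FedGradMP method [7] relaxes the dissimilarity assumption and also converges to a neighborhood of $x^*$.

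More is known for centralized data. Iterative hard thresholding (IHT) approaches $f(x^*)$ with $\tau=O(\kappa^2\tau^*)$ [2], and this order is tight for IHT [3], [5]. Other thresholding rules [3] and adaptive regularization [4], [5] need only $O(\kappa\tau^*)$. Lin, Mirrokni and Woodruff [6] rule out $O(\kappa^{1-\gamma}\tau^*)$ for polynomial-time least squares, for every fixed $\gamma>0$, under a small-set expansion hypothesis. The quadratic dependence has therefore appeared to be a weakness of particular algorithms.

Communication lower bounds are known for sparse estimation [8] and for learning under an $l_1$ constraint [9]. They relate communication to accuracy. To our knowledge, no earlier result shows that limited communication forces a superlinear dependence of the sparsity on $\kappa$.

**Main Contributions.**

(a) We prove that sparsity $(1-\epsilon)\kappa R\tau^*$ is insufficient to approach $f(x^*)$, unless the clients make $e^{\Omega(\tau^*)}$ gradient evaluations or send $\Omega(d/N)$ bits (Theorem 3.1). The hard instances satisfy the assumptions of [1], with global strong convexity and exact gradients. With many clients, either resource limit alone costs about a factor $\kappa$, while the two together cost $\kappa^2$.

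(b) We give an algorithm, Fed-RF, that approaches $f(x^*)$ with $\lceil\kappa R\tau^*\rceil+1$ coordinates and communication logarithmic in $d$ (Theorem 4.1). The constant $\kappa R$ is thus exact for all $\kappa>1$, $N\ge2$ and $\mathcal B>1$.

(c) Under restricted convexity and smoothness, a greedy algorithm, Fed-NP, approaches $f(x^*)$ with $\lceil4\kappa R\tau^*\rceil+1$ coordinates (Theorem 5.1). Up to a logarithm, its total communication is that of one round of FedIter-HT.

Hence the objective bias in [1] can be removed, and $\kappa R$ is the smallest sparsity ratio at which this can be done efficiently. We do not claim that this ratio is necessary when a bias as large as that of [1] is tolerated.

## II. Preliminaries

*Table I: Notation*

| Symbol | Meaning |
|---|---|
| $k=\tau^*$, $\tau$ | sparsity of the comparator and of the output |
| $x^*$, $\Delta$ | a solution of (1), and $\Delta=f(0)-f(x^*)$ |
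| $\partial_j$, $e_j$ | $j$-th partial derivative and basis vector |
| $\pi_{\mathcal I}$ | projection onto the coordinates in $\mathcal I$ |
| $\mathcal H_\tau$ | operator keeping $\tau$ entries of largest magnitude |
| $x_S$ | minimizer of $f$ among vectors supported in $S$ |
| $Q$, $C$ | total numbers of oracle calls and of bits sent |

The norm $\|\cdot\|$ is Euclidean. We take equal client weights, as in the applications in [1]. As usual, $x^*$ is optimal at level $\tau^*$. If it were optimal at a level $\tau>\|x^*\|_0$, then $\nabla f(x^*)$ and all the bias terms would vanish. The next two assumptions are from [1].

**Assumption 1** (at level $s$). Each $f_i$ is differentiable, and whenever $\|x-y\|_0\le s$,
$$\frac\rho2\|x-y\|^2\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac l2\|x-y\|^2 .$$
Here $0<\rho<l$ and $\kappa=l/\rho$.

**Assumption 2.** For some $\mathcal B>1$, all $x$ and all $\mathcal I\subseteq[d]$,
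$$\frac1N\sum_{i=1}^N\|\pi_{\mathcal I}\nabla f_i(x)\|^2\le\mathcal B^2\|\pi_{\mathcal I}\nabla f(x)\|^2 .$$

Throughout, $N\ge2$ and
$$R=\min\Big\{\frac{N\kappa}{N+\kappa-1},\ 1+\sqrt{(N-1)(\mathcal B^2-1)}\Big\}. \tag{2}$$
Thus $1<R<\min\{N,\kappa\}$, and $R$ has the order of $\min\{\kappa,\,N,\,1+\sqrt{N(\mathcal B^2-1)}\}$.

**Algorithms.** Client $i$ may query $(f_i(x),\nabla f_i(x))$ at any $x\in\mathbb R^d$, sparse or dense. Clients send bits, which the server relays to everyone at no cost. Rounds, other computation, and private and shared randomness are unrestricted. The output $\hat x$ is a function of the messages and the shared randomness. A *$(Q,C,\tau)$-algorithm* makes at most $Q$ queries, sends at most $C$ bits and returns a $\tau$-sparse vector, in every run on every instance satisfying the assumptions.

All parameters are public. So is a scale $G>0$ with $G/2\le\max_i\|\nabla f_i(0)\|_\infty\le G$, which in practice costs one floating-point exponent per client.

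The following lemma explains the role of $R$. Proofs are in the Appendix.

**Lemma 2.1.** *Suppose Assumption 1 holds at some level $s\ge1$ and Assumption 2 holds.*

1. *For all $x,i,j$ there is $r\in(0,R]$ with $\partial_jf_i(x)=r\,\partial_jf(x)$. In particular, if $|S|\le s$, then $x_S$ minimizes every $f_i$ among vectors supported in $S$.*
2. *If $|\partial_jf_i(x)|\ge g\ge0$, then moving $x_j$ by $g/l$ against the sign of $\partial_jf_i(x)$ lowers $f$ by at least $g^2/(2lR)$.*
3. *$\Delta\ge G^2/(8lR)$. Also, if $\|x\|_0\le s$ and $f(x)\le f(0)$, then $\|x\|\le2G\sqrt{\|x\|_0}/\rho$.*

The clients therefore agree on the best coefficients for any given support. They can disagree only about which support is best.

We use one result from communication complexity, on a problem posed in [10].

**Lemma 2.2** ([11], [12]). *Suppose $N\ge2$ players hold subsets of $[n]$. The sets are promised either to be pairwise disjoint, or to share one common element and be otherwise pairwise disjoint. Every randomized broadcast protocol that distinguishes the two cases with error at most $1/3$ sends at least $c_0n/N$ bits in the worst case, where $c_0>0$ is universal.*

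The proofs of this lemma bound information cost, so shared randomness is allowed.

## III. The Lower Bound

The hard instance contains three kinds of coordinates. Take $\rho=1$.

- A *decoy* has high curvature on at most one client. Using it lowers $f$ by at most $\kappa/(2R)$.
- A *core* coordinate has high curvature on every client. Using it in the apparent best way lowers $f$ by $\kappa/2$.
- A *planted* set of $\tau^*$ core coordinates, moved together, lowers $f$ by nearly $\kappa^2/2$ per coordinate.

A client could recognize the core by discovering the planted set, but this takes exponentially many queries. Without that discovery, the core looks to each client exactly like its own decoys, and locating it is a set disjointness problem. The algorithm is left with decoys, and it needs $\kappa R$ of them for each planted coordinate.

Hiding a random set behind a symmetric function is an idea from oracle lower bounds for submodular maximization [13]. We implement it with the smoothing of [14], in a way that preserves the exact values of $\kappa$ and $\mathcal B$.

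**Theorem 3.1.** *There is a universal $c>0$ with the following property. Let $\kappa>1$, $\mathcal B>1$, $N\ge2$, $\epsilon\in(0,1)$ and $d\ge40\kappa\tau^*/\epsilon$. Suppose*
$$\tau\le(1-\epsilon)\kappa R\tau^*,\qquad Q+1\le\frac{\epsilon^2}{200}\,e^{\epsilon^2\tau^*/50},\qquad C+2\tau\le\frac{c\,\epsilon^2d}{N}.$$
*Then for every $(Q,C,\tau)$-algorithm there is an instance, satisfying Assumption 1 with $s=d$ and Assumption 2, on which*
$$E[f(\hat x)]-f(x^*)\ge\frac\epsilon2\,\Delta>0 .$$

The instances satisfy Assumption 1 at every level. They also satisfy the bounded-variance condition of [1], with variance zero. The theorem covers FedIter-HT at finite precision, and any variant with error feedback, sketching or adaptive regularization, as long as it stays within the budgets. It does not cover Fed-HT, whose uploads are dense.

**Corollary 3.1.1.** *If $N\ge\max\{\kappa,\,1+\kappa^2/(\mathcal B^2-1)\}$, then Theorem 3.1 applies to every $\tau\le(1-\epsilon)\kappa^2\tau^*/2$. For fixed $\kappa$ and $\mathcal B>1$, we have $\kappa R\to\kappa^2$ as $N\to\infty$.*

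This follows directly from (2). Arbitrarily mild dissimilarity thus forces the quadratic dependence when there are enough clients. Below the threshold, a bias of the type in [1] is also unavoidable.

**Corollary 3.1.2.** *The instance in Theorem 3.1 can be chosen so that, in addition,*
$$E[f(\hat x)]-f(x^*)\ge\frac{\epsilon^2}{84\,l}\,\|\mathcal H_\tau(\nabla f(x^*))\|^2 .$$

**Remark 1.** If $n\ge2$ divides $N$, then $n$ clients can simulate $N$ by taking $N/n$ copies each. This changes neither $f$ nor the assumptions. Theorem 3.1 therefore also holds with $n$ in place of $N$, both in $R$ and in the bound on $C$. It remains informative when $N$ exceeds $d$.

**Remark 2.** Both resource limits are needed when $R$ is large. With unlimited communication, the server can run [5] and obtain sparsity $O(\kappa\tau^*)$.

Suppose instead that $s=d$ and clients can solve local sparse problems exactly. Given the current support $S$, each client sends the set $J$ of size at most $\tau^*$ that maximizes $f_i(x_S)-f_i(x_{S\cup J})$, together with this gain. The server adds the set with the largest gain. Taking $J=\operatorname{supp}(x^*)$ and averaging over clients shows that this gain is at least $f(x_S)-f(x^*)$. Cyclic coordinate minimization on $S\cup J$ converges from $x_S$ to $x_{S\cup J}$. Along this path, $f$ falls by at least $1/R$ times the fall of $f_i$, by Lemma 2.1(1). Each round therefore multiplies a positive gap by at most $1-1/R$, and sparsity $\tau^*\lceil R\log(1/\epsilon)\rceil$ gives error $\epsilon\Delta$.

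## IV. The Fed-RF Algorithm

We now attain the threshold when $s=d$. In this section and the next, we replace $f_i(x)$ by $(\rho/G^2)f_i(Gx/\rho)$, so that $\rho=G=1$ and $l=\kappa$.

The algorithm first finds a level $\lambda$ with two properties. Few local partial derivatives exceed $\lambda$, so the clients can afford to report them all. At the same time, one client can always supply a partial derivative nearly as large as $\lambda$. An unreported coordinate of $x^*$ is worth at most $\lambda^2/2$, while a step proposed by that client gains about $\lambda^2/(2\kappa R)$. The server therefore solves a relaxed problem that charges $\lambda^2/2$ per coordinate, rounds the solution, and fills the unused budget with such steps.

The relaxation is of the $k$-support or Boolean type [15], [16], and we solve it by conditional gradient steps [19]. Sparsifying a relaxed solution is a known approach [17], [18], and we use systematic sampling [20] for it. The federated ingredients are the price $\lambda$ and the filling stage.

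---

**Algorithm 1: Federated Relax-and-Fill (Fed-RF)**

Set $\nu=\epsilon/(144k\tau)$, $T=\lceil512\kappa k\tau/\epsilon\rceil$ and $M=\lfloor(3\kappa\tau/\nu)^2\rfloor+1$. Let $Z=\{z:\|z\|_0\le k,\ \|z\|_\infty\le2\sqrt k\}$.

1. **Price.** Each client sends the $M$-th largest absolute entry of $\nabla f_i(0)$ (zero if $M>d$), rounded down to a multiple of $\nu$. Let $\beta$ be the largest report and $i_0$ its sender. Put
$$\lambda=\beta+2\nu,\qquad\lambda_-=\max\{\beta-\nu,0\},\qquad P(z)=\tfrac12\|z\|^2+\tfrac{\lambda^2}2\|z\|_0 .$$
2. **Relax.** Let $\mu_0$ be the point mass at $0$, and let $x_t$ denote the mean of $\mu_t$. For $t=0,\dots,T-1$:
   - Each client sends the indices $j$ with $|\partial_jf_i(x_t)|>\lambda$. Let $W_t$ consist of these indices and $\operatorname{supp}(x_t)$.
   - For $j\in W_t$, each client sends $\partial_jf_i(x_t)$ to within $\nu$. Let $g_{t,j}$ be the average report minus $x_{t,j}$.
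   - Let $z_t$ minimize $\sum_{j\in W_t}g_{t,j}z_j+P(z)$ over $z\in Z$ supported in $W_t$.
   - Form $\mu_{t+1}$ by giving weight $\gamma_t=2/(t+2)$ to $z_t$ and weight $1-\gamma_t$ to $\mu_t$.
3. **Round.** Put $a_j=\mu_T(z_j\ne0)$, $\bar k=\sum_ja_j$ and $\theta_j=\min\{1,\kappa a_j\}$. Lay half-open intervals of lengths $\theta_j$ end to end, and draw $\xi$ uniformly from $[0,1)$. Set $\tilde x_j=x_{T,j}/\theta_j$ if interval $j$ meets $\xi+\mathbb Z$, and $\tilde x_j=0$ otherwise.
4. **Fill.** Starting at $x=\tilde x$, repeat the following $\tau-\lceil\kappa\bar k\rceil$ times. Client $i_0$ sends an index $j$ with $|\partial_jf_{i_0}(x)|\ge\lambda_-$ and the sign of this derivative. Move $x_j$ by $\lambda_-/\kappa$ against that sign. Output the final $x$.

---

Computing $z_t$ is a hard thresholding step: clip each $-g_{t,j}$ to $[-2\sqrt k,2\sqrt k]$, and keep up to $k$ entries whose contributions are the most negative.

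**Theorem 4.1.** *Suppose Assumption 1 holds with $s=d$ and Assumption 2 holds. Let $\tau=\lceil\kappa R\tau^*\rceil+1$ and $\epsilon\in(0,1)$. Then Fed-RF returns a $\tau$-sparse $\hat x$ with*
$$E[f(\hat x)]-f(x^*)\le\epsilon\Delta,$$
*using $Q=O(N\tau^2/\epsilon)$ queries and $C=O(N^2\tau^8\epsilon^{-3}\log(d\tau/\epsilon))$ bits.*

Under the same convexity and dissimilarity assumptions, the theorem for Fed-HT in [1] asks for $\tau\ge(16(12\kappa-1)^2+1)\tau^*$ and leaves a bias, though it allows stochastic gradients. We have not optimized the polynomial in $C$. Its logarithmic dependence on $d$ is enough for Theorems 3.1 and 4.1 to give the exact threshold.

**Corollary 4.1.1.** *Fix $\kappa,N,\mathcal B$ and $\alpha>0$, take $s=d$, and let $\tau^*\to\infty$ with $d\ge(\tau^*)^9$. Consider algorithms with $\tau\le\alpha\tau^*$, $Q=e^{o(\tau^*)}$ and $C=o(d)$.*

- *If $\alpha>\kappa R$, then for every fixed $\epsilon>0$ some such algorithm eventually has expected error at most $\epsilon\Delta$ on all instances.*
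- *If $\alpha<\kappa R$, then every such algorithm eventually has expected error at least $\frac12\big(1-\frac{\alpha}{\kappa R}\big)\Delta$ on some instance.*

## V. The Fed-NP Algorithm

Fed-RF needs global smoothness, and its cost is polynomial in $1/\epsilon$. At the price of a factor of four in sparsity, we can work under restricted conditions with cost logarithmic in $1/\epsilon$.

By Lemma 2.1(1), each client can refit the model on a given support by itself. Communication is then needed only to choose the next coordinate. The result is a federated form of fully corrective greedy selection [18], [21], in which clients nominate coordinates as in [9].

---

**Algorithm 2: Federated Nomination Pursuit (Fed-NP)**

Set $\nu=\epsilon/(12\tau^2)$ and $S_0=\emptyset$. For $t=0,\dots,\tau-1$:

1. Each client runs enough gradient steps on $f_i$, restricted to $S_t$, to come within $\nu/(2\kappa)$ of $x_{S_t}$.
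2. It sends the index of its largest absolute partial derivative at that point, and the magnitude to within $\nu/2$.
3. The server adds the index with the largest report to $S_t$, giving $S_{t+1}$.

Client 1 then computes and sends a vector $\hat x$, supported in $S_\tau$, with $\|\hat x-x_{S_\tau}\|\le\nu$.

---

**Theorem 5.1.** *Let $\tau=\lceil4\kappa R\tau^*\rceil+1$ and $\epsilon\in(0,1)$. Suppose Assumption 1 holds at level $\tau+\tau^*$ and Assumption 2 holds. Then Fed-NP deterministically returns a $\tau$-sparse $\hat x$ with*
$$f(\hat x)-f(x^*)\le\epsilon\Delta,$$
*using $Q=O(N\tau\kappa\log(\tau/\epsilon))$ queries and $C=O(N\tau\log(d\tau/\epsilon))$ bits.*

The proof accounts for the entries of $x^*$ by magnitude, in the spirit of [21]. By Theorem 3.1, the order $\kappa R\tau^*$ is optimal here too. We also obtain a bound on the estimation error, stated in the original units.

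**Corollary 5.1.1.** *Under the conditions of Theorem 5.1,*
$$\|\hat x-x^*\|^2\le\frac4{\rho^2}\|\mathcal H_\tau(\nabla f(x^*))\|^2+\frac{4\epsilon\Delta}\rho .$$

Compared with the bias of FedIter-HT, this involves $\tau$ gradient entries instead of $2N\tau$ and has no factor $\mathcal B^2$.

## VI. Conclusion

Under the global assumptions of [1], an algorithm that is efficient in both queries and communication can match the best sparse objective value at any sparsity ratio above $\kappa R$, and at no ratio below it. As the number of clients grows, this threshold rises to $\kappa^2$. The centralized improvement from $\kappa^2$ to $\kappa$ therefore does not carry over to federated learning.

Two questions remain open. Under restricted conditions we determine the threshold only within a factor of four. Our hard losses are also not quadratic, and an analogue for least squares would call for a limit on running time in place of the limit on queries.

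## References

[1] Q. Tong, G. Liang, T. Zhu, and J. Bi, "Federated nonconvex sparse learning," arXiv:2101.00052.

[2] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NeurIPS*, 2014.

[3] H. Liu and R. Foygel Barber, "Between hard and soft thresholding: optimal iterative thresholding algorithms," *Information and Inference*, 2020.

[4] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," arXiv:2006.14571.

[5] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime," arXiv:2204.08274.

[6] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588.

[7] H. Jeong, D. Needell, and J. Qin, "Federated gradient matching pursuit," arXiv:2302.10755.

[8] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

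[9] A. Bellet, Y. Liang, A. Bagheri Garakani, M.-F. Balcan, and F. Sha, "A distributed Frank-Wolfe algorithm for communication-efficient sparse learning," arXiv:1404.2644.

[10] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.

[11] A. Gronemeier, "Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness," *STACS*, 2009.

[12] T. S. Jayram, "Hellinger strikes back: a note on the multi-party information complexity of AND," *APPROX-RANDOM*, 2009.

[13] U. Feige, V. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.*, 2011.

[14] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[15] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the $k$-support norm," arXiv:1204.5043.

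[16] M. Pilanci, M. J. Wainwright, and L. El Ghaoui, "Sparse learning via Boolean relaxations," *Math. Program.*, 2015.

[17] S. Yi and Y. Li, "Relax-and-sparsify approximation algorithms for sparse ridge regression," arXiv:2611.19738.

[18] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, 2010.

[19] M. Jaggi, "Revisiting Frank-Wolfe: projection-free sparse convex optimization," *ICML*, 2013.

[20] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

[21] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," arXiv:1005.2249.

## Appendix

### A. Proof of Lemma 2.1

Along any line in direction $e_j$, Assumption 1 shows that the difference quotients of $\partial_jf_i$ lie in $[\rho,l]$.

(1) Let $\bar x$ minimize $f$ on $x+\mathbb Re_j$. Assumption 2 with $\mathcal I=\{j\}$ gives $\partial_jf_i(\bar x)=0$ for every $i$. If $x=\bar x$, take $r=1$. Otherwise $\partial_jf_i(x)=c_i(x_j-\bar x_j)$ with $c_i\in[\rho,l]$, and
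$$0<r_i:=\frac{\partial_jf_i(x)}{\partial_jf(x)}=\frac{Nc_i}{\sum_{i'}c_{i'}}\le\frac{Nl}{l+(N-1)\rho}=\frac{N\kappa}{N+\kappa-1}.$$
The numbers $r_i-1$ sum to zero, and by Assumption 2 their squares sum to at most $N(\mathcal B^2-1)$. Cauchy–Schwarz gives $\sum_{i'\ne i}(r_{i'}-1)^2\ge(r_i-1)^2/(N-1)$. Hence $(r_i-1)^2\le(N-1)(\mathcal B^2-1)$, and $r_i\le R$.

At $x_S$, the partial derivatives of $f$ in $S$ vanish, so those of $f_i$ vanish too. Since $f_i$ is convex on the vectors supported in $S$, the point $x_S$ minimizes it there.

(2) By symmetry, assume $\partial_jf_i(x)\ge g$. For $0\le u\le g/l$ we have $\partial_jf_i(x-ue_j)\ge g-lu\ge0$. Part (1) gives $\partial_jf(x-ue_j)\ge(g-lu)/R$. Integrating over $u$ proves the claim.

(3) For the first claim, apply (2) at $x=0$ with $g=G/2$. The second follows from
$$0\ge f(x)-f(0)\ge-G\sqrt{\|x\|_0}\,\|x\|+\tfrac\rho2\|x\|^2.\qquad\blacksquare$$

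### B. Proof of Theorem 3.1

By scaling, take $\rho=1$ and $l=\kappa$. Put
$$\eta=\frac\epsilon{10},\qquad q=\Big\lceil\frac\kappa\eta\Big\rceil,\qquad m=qk,\qquad V=\frac{\kappa^2k}2 .$$
Then $2\le m\le2\kappa k/\eta\le d/2$, and the hypothesis on $Q$ reads
$$(Q+1)e^{-2\eta^2k}\le\eta^2/2. \tag{3}$$

We use a standard fact. For a nonempty compact convex set $Y$, the function $v\mapsto\max_{y\in Y}\{\langle y,v\rangle-\|y\|^2/2\}$ is convex and differentiable. Its gradient is the maximizer, which is the projection of $v$ onto $Y$ and is therefore 1-Lipschitz in $v$.

**Step 1: The instances.** For $u\in\mathbb R$ and $a\in[1,\kappa]$, define
$$\psi(u)=\max_{0\le y\le1}\Big\{y(1-u)-\frac{y^2}2\Big\},\qquad\phi_a(u)=\frac{(u-1)^2}2+(a-1)\psi(u).$$
The maximizer is $w(u)=\min\{1,\max\{0,1-u\}\}$, and $\psi'=-w$. Consequently
$$\phi_a\ge0,\qquad\phi_a(0)=\frac a2,\qquad\phi_a'(u)=(u-1)(1-\omega+a\omega), \tag{4}$$
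where $\omega=w(u)/(1-u)\in[0,1]$ for $u<1$, and $\omega=0$ for $u\ge1$.

Define $b$ by
$$\frac{\kappa+(N-1)b}N=\frac\kappa R. \tag{5}$$
Since $1<R\le N\kappa/(N+\kappa-1)$, we have $1\le b\le\kappa/R$.

Call a tuple $A=(A_1,\dots,A_N)$ of subsets of $[d]$ *admissible* if its core $U=\bigcap_iA_i$ is nonempty and each $j\notin U$ lies in at most one $A_i$. Its *plain instance* is
$$f_i^A(x)=\sum_{j\in A_i}\phi_\kappa(x_j)+\sum_{j\notin A_i}\phi_b(x_j).$$

When $|U|=m$, split $U$ into $k$ groups of size $q$, and let $S$ contain one index from each group. Put
$$Y_S=\Big\{y\in[0,1]^U:\ \sum_{j\in S}y_j\ge\frac1q\sum_{j\in U}y_j-\eta k\Big\},$$
$$\Psi_S(x)=\max_{y\in Y_S}\sum_{j\in U}\Big(y_j(1-x_j)-\frac{y_j^2}2\Big).$$
The *planted instance* is
$$f_i^{A,S}(x)=f_i^A(x)+(\kappa-1)\Big(\Psi_S(x)-\sum_{j\in U}\psi(x_j)\Big).$$
We write $f^A$ and $f^{A,S}$ for the averages over clients.

The set $Y_S$ contains the all-zero and all-one vectors. Hence $\Psi_S\ge0$ and $\Psi_S(0)=m/2$, and the two instances have the same values and gradients at $0$. All these instances have $\max_i\|\nabla f_i(0)\|_\infty=\kappa$, so we publish $G=\kappa$.

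**Step 2: The assumptions hold.** In either instance, $f_i(x)-\frac12\sum_j(x_j-1)^2$ is a sum of convex functions of disjoint blocks of coordinates. Each has a $(\kappa-1)$-Lipschitz gradient. This gives Assumption 1 with $s=d$.

It suffices to check Assumption 2 for $\mathcal I=\{j\}$. If $j$ lies in $U$ or in no $A_i$, all clients have the same $j$-th partial derivative. Suppose $j$ lies only in $A_i$. By (4) and (5),
$$\partial_jf_i=r\,\partial_jf,\qquad r=\frac{1-\omega+\omega\kappa}{1-\omega+\omega\kappa/R}\in[1,R].$$
Every other client has ratio $1-(r-1)/(N-1)$. The mean square of the $N$ ratios is $1+(r-1)^2/(N-1)$, which is at most $\mathcal B^2$ by (2).

**Step 3: The planted set has a large gain.** Let $x^S$ equal $\kappa$ on $S$ and $0$ elsewhere. The constraint defining $Y_S$ gives
$$\begin{aligned}\Psi_S(x^S)&\le\max_{y\in\mathbb R^U}\sum_{j\in U}\Big(y_j\Big(1-\frac\kappa q\Big)-\frac{y_j^2}2\Big)+\kappa\eta k\\&=\frac m2-\kappa k+\frac{\kappa^2k}{2q}+\kappa\eta k\ \le\ \frac m2-\kappa k\Big(1-\frac{3\eta}2\Big).\end{aligned}$$
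Adding the quadratic part, we get
$$f^{A,S}(0)-f^{A,S}(x^S)\ge k\Big(\kappa-\frac{\kappa^2}2\Big)+(\kappa-1)\kappa k\Big(1-\frac{3\eta}2\Big)\ge(1-3\eta)V.$$
Strong convexity and $\|\nabla f^{A,S}(0)\|_\infty=\kappa$ show that no $k$-sparse vector gains more than $V$. So every planted instance satisfies
$$(1-3\eta)V\le\Delta\le V. \tag{6}$$

**Step 4: Few bits do not locate the core.** Let $\hat x^A$ be the output on the plain instance. We claim that some admissible $A$ with $|U|=m$ has
$$E\,|\operatorname{supp}(\hat x^A)\cap U|\le\eta\kappa k. \tag{7}$$

Suppose not. We solve the problem of Lemma 2.2 with $n=d-m+1\ge d/2$ as follows.

1. Every player adds the same $m-1$ new elements to its set.
2. The players apply a shared uniform permutation of $[d]$. The resulting tuple $A$ is admissible in both cases of the promise.
3. They run the algorithm on the plain instance with fresh randomness. Player $i$ can do this because $f_i^A$ depends only on $A_i$.
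4. For each index in $\operatorname{supp}(\hat x^A)$, players 1 and 2 announce whether they hold it. They report an intersection if both hold an index that is not the image of an added element.

This costs at most $C+2\tau$ bits and never errs on disjoint inputs. Suppose the inputs have a common element. Conditionally on $A$, its image is uniform in $U$ and independent of $\hat x^A$. It is therefore found with probability greater than $\eta\kappa k/m\ge\eta^2/2$.

Repeating the protocol $\lceil4/\eta^2\rceil\le500/\epsilon^2$ times brings the error below $e^{-2}<1/3$. The total cost is at most $500cd/N\le1000cn/N$ bits. For $c<c_0/1000$, this contradicts Lemma 2.2 and proves (7).

**Step 5: Few queries do not reveal the planted set.** Fix $A$ satisfying (7). Choose the elements of $S$ independently and uniformly from their groups.

Fix all the randomness of the algorithm. Its run on the plain instance determines at most $Q+1$ points, namely the queries and the output. None of them depends on $S$. For one such point $x$, let $y=(w(x_j))_{j\in U}$. Then $\sum_{j\in S}y_j$ is a sum of $k$ independent variables in $[0,1]$, and its mean is $q^{-1}\sum_{j\in U}y_j$. Hoeffding's inequality gives
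$$\Pr(y\notin Y_S)\le e^{-2\eta^2k}.$$

If $y\in Y_S$, then the maximizer over the whole cube is feasible in the definition of $\Psi_S(x)$. In that case $f_i^{A,S}$ and $f_i^A$ have the same value and gradient at $x$, for every $i$.

Let $\mathcal E$ be the event that this happens at all of the points. By (3), $\Pr(\mathcal E)\ge1-\eta^2/2$. On $\mathcal E$, induction over the queries and messages shows that the two runs coincide. The output $\hat x$ on the planted instance then equals $\hat x^A$, and $f^{A,S}(\hat x)=f^A(\hat x)$.

**Step 6: The gain of the algorithm.** Write
$$f^{A,S}(x)=F(x)+\sum_{j\notin U}\phi_{b_j}(x_j),\qquad F(x)=\frac12\sum_{j\in U}(x_j-1)^2+(\kappa-1)\Psi_S(x),$$
where $b_j\in\{b,\kappa/R\}$ by (5). We bound $f^{A,S}(0)-f^{A,S}(\hat x)$ in three parts.

- By (4), the coordinates outside $U$ contribute at most $\tau\kappa/(2R)\le(1-\epsilon)V$.
- On $\mathcal E$, we have $F(0)-F(\hat x)\le\frac\kappa2|\operatorname{supp}(\hat x^A)\cap U|$. By (7), this contributes at most $\eta V$ in expectation.
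- Off $\mathcal E$, we have $F(0)-F(\hat x)\le F(0)=\kappa m/2\le2V/\eta$. This contributes at most $\eta V$ in expectation.

The expected gain is thus at most $(1-\epsilon+2\eta)V$ on average over $S$, and hence for some fixed $S$. For that instance, (6) gives
$$E[f(\hat x)]-f(x^*)\ge(\epsilon-5\eta)V=\frac\epsilon2V\ge\frac\epsilon2\Delta>0. \tag{8}$$
$\blacksquare$

### C. Proof of Corollary 3.1.2

Use the instance in (8). The gradient at $x^*$ vanishes on $\operatorname{supp}(x^*)$. At any other index outside $U$, it has magnitude at most $\kappa/R$.

We have $F(x^*)\le F(0)$, since otherwise setting the entries in $U$ to zero would improve $x^*$. As $F$ is nonnegative and $\kappa$-smooth, $\|\nabla F(x^*)\|^2\le2\kappa F(x^*)\le\kappa^2m$. Therefore
$$\|\mathcal H_\tau(\nabla f(x^*))\|^2\le\kappa^2m+\frac{\tau\kappa^2}{R^2}\le\frac{21\kappa^3k}\epsilon=\frac{42\,lV}\epsilon .$$
Combining this with the lower bound $\epsilon V/2$ in (8) proves the claim. $\blacksquare$

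### D. Proof of Theorem 4.1

Recall that $\rho=G=1$. Lemma 2.1(3) gives $x^*\in Z$ and
$$\Delta\ge\frac1{8\kappa R}\ge\frac k{8\tau}. \tag{9}$$

**Step 1: The price.** Suppose $\|x\|\le3\tau$. The local gradients are $\kappa$-Lipschitz, so $\|\nabla f_i(x)-\nabla f_i(0)\|\le3\kappa\tau$. Fewer than $M$ entries of this difference exceed $\nu$ in magnitude. This has two consequences.

(i) *Each client has fewer than $2M$ indices with $|\partial_jf_i(x)|>\lambda$.* Indeed, fewer than $M$ entries of $\nabla f_i(0)$ exceed $\beta+\nu$ in magnitude.

(ii) *Some index has $|\partial_jf_{i_0}(x)|\ge\lambda_-$.* This is trivial if $\lambda_-=0$. Otherwise at least $M$ entries of $\nabla f_{i_0}(0)$ have magnitude at least $\beta$, and one of them changes by at most $\nu$.

Since $\beta\le1$, we also have $\lambda_-\le1$, $\lambda+\lambda_-\le3$ and $\lambda-\lambda_-\le3\nu$. Hence
$$\lambda^2-\lambda_-^2\le9\nu. \tag{10}$$

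**Step 2: The relaxation.** Every $z\in Z$ has norm at most $2k$. The same holds for $x_t$, so (i) applies to it. The function $h=f-\frac12\|\cdot\|^2$ is convex and $\kappa$-smooth. Define
$$\Phi_t=h(x_t)+E_{z\sim\mu_t}P(z),\qquad\Phi^*=h(x^*)+P(x^*)\le f(x^*)+\frac{\lambda^2k}2 .$$

For the analysis, extend $g_t$ by setting $g_{t,j}=\partial_jh(x_t)=\partial_jf(x_t)$ for $j\notin W_t$. Then $\|g_t-\nabla h(x_t)\|_\infty\le\nu$. For $j\notin W_t$ we have $|g_{t,j}|\le\lambda$, so $g_{t,j}u+u^2/2+\lambda^2/2\ge0$ for all $u$. Thus $z_t$ minimizes $\langle g_t,z\rangle+P(z)$ over all of $Z$.

Compare $z_t$ with $x^*$. Using $\|z_t-x^*\|_1\le4k^2$ and the convexity of $h$, we get
$$h(x_t)+\langle\nabla h(x_t),z_t-x_t\rangle+P(z_t)\le\Phi^*+4k^2\nu .$$
Smoothness and $\|z_t-x_t\|\le4k$ then give
$$\Phi_{t+1}\le(1-\gamma_t)\Phi_t+\gamma_t(\Phi^*+4k^2\nu)+8\kappa k^2\gamma_t^2 .$$
Since $\gamma_0=1$ and $(t+1)/(t+2)^2\le1/(t+3)$, induction yields $\Phi_t\le\Phi^*+4k^2\nu+32\kappa k^2/(t+2)$ for $t\ge1$. In particular,
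$$\Phi_T\le f(x^*)+\frac{\lambda^2k}2+4k^2\nu+\frac{32\kappa k^2}T. \tag{11}$$

**Step 3: The rounding.** Index $j$ is selected with probability $\theta_j$, so $E\tilde x=x_T$. The intervals have total length at most $\kappa\bar k$, so $\|\tilde x\|_0\le\lceil\kappa\bar k\rceil$. Note that $\bar k\le k$. Since $|x_{T,j}|\le2\sqrt k\,a_j$ and $\theta_j\ge a_j$, we also have $\|\tilde x\|\le2\sqrt{k\tau}\le2\tau$.

For $a_j>0$ we have $\kappa(1/\theta_j-1)\le1/a_j-1$, and Cauchy–Schwarz gives $x_{T,j}^2/a_j\le E_{\mu_T}z_j^2$. By smoothness,
$$\begin{aligned}E f(\tilde x)&\le f(x_T)+\frac\kappa2\sum_{j:\,a_j>0}x_{T,j}^2\Big(\frac1{\theta_j}-1\Big)\\&\le h(x_T)+\frac12E_{\mu_T}\|z\|^2=\Phi_T-\frac{\lambda^2\bar k}2 .\end{aligned} \tag{12}$$

**Step 4: The filling.** There are at most $\tau$ steps, each of length at most 1. All iterates therefore have norm at most $3\tau$, and (ii) supplies the required index each time. Each step adds at most one nonzero entry, so the output is $\tau$-sparse.

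The number of steps is
$$\tau-\lceil\kappa\bar k\rceil\ge\kappa Rk-\kappa\bar k\ge\kappa R(k-\bar k).$$
By Lemma 2.1(2), each step lowers $f$ by at least $\lambda_-^2/(2\kappa R)$. Together with (9)–(12), this gives
$$\begin{aligned}Ef(\hat x)-f(x^*)&\le\frac{\lambda^2-\lambda_-^2}2(k-\bar k)+4k^2\nu+\frac{32\kappa k^2}T\\&\le9k^2\nu+\frac{32\kappa k^2}T\le\frac{\epsilon k}{8\tau}\le\epsilon\Delta .\end{aligned}$$

**Step 5: The cost.** Since $\kappa k\le\tau$, we have $T=O(\tau^2/\epsilon)$ and $M=O(\tau^6/\epsilon^2)$. There are at most $N(T+1)+\tau$ queries. By (i), $|W_t|\le2MN+kT$. Each reported derivative has magnitude at most $1+2\kappa k$ and is sent to precision $\nu$. Every index or value thus takes $O(\log(d\tau/\epsilon))$ bits, and $O(TN(MN+kT))$ of them are sent. This gives the stated bound on $C$. $\blacksquare$

### E. Proof of Theorem 5.1

Again $\rho=G=1$, and (9) holds.

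**Step 1: The local computations.** Let $x$ and $y$ be supported in $S_t$, and let $j\in[d]$. On the coordinates $S_t\cup\{j\}$, the function $f_i$ is convex and $\kappa$-smooth. Hence
$$|\partial_jf_i(x)-\partial_jf_i(y)|\le\kappa\|x-y\|. \tag{13}$$

By Lemma 2.1, the point $x_{S_t}$ minimizes $f_i$ among vectors supported in $S_t$, and $\|x_{S_t}\|\le2\sqrt\tau$. Gradient descent from $0$ with stepsize $1/\kappa$ therefore reaches the required accuracy in $O(\kappa\log(\tau/\epsilon))$ steps. By (13), all reported magnitudes are $O(\kappa\sqrt\tau)$. The bounds on $Q$ and $C$ follow.

Put $\lambda_t=\|\nabla f(x_{S_t})\|_\infty$, which is at most $\max_i\|\nabla f_i(x_{S_t})\|_\infty$. By (13), the largest report is at least $\lambda_t-\nu$. The winning client $i$ and index $j$ therefore satisfy
$$|\partial_jf_i(x_{S_t})|\ge\lambda_t-2\nu. \tag{14}$$

**Step 2: The progress in one round.** The gaps $\delta_t=f(x_{S_t})-f(x^*)$ are nonincreasing. Suppose, for a contradiction, that $\delta_\tau>\epsilon k/(16\tau)$.

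The gradient of $f$ at $x_{S_t}$ vanishes on $S_t$. Restricted strong convexity therefore gives
$$\delta_t\le H(\lambda_t),\qquad H(\lambda):=\sum_{j\in\operatorname{supp}(x^*)}\max\Big\{0,\ \lambda|x_j^*|-\frac{|x_j^*|^2}2\Big\}.$$
Since $H(\lambda)\le k\lambda^2/2$, we get $\lambda_t\ge\sqrt{\epsilon/(8\tau)}\ge\epsilon/(3\tau)$, and so $2\nu\le\lambda_t/(2\tau)$. By (14) and Lemma 2.1(2),
$$\delta_t-\delta_{t+1}\ge\Big(1-\frac1\tau\Big)\frac{\lambda_t^2}{2\kappa R}\qquad(0\le t<\tau). \tag{15}$$

**Step 3: The number of rounds.** Because $\delta_0>0$, we have $x^*\ne0$. The function $H$ is then continuous, unbounded, and strictly increasing where it is positive. For $\delta>0$, let $\Lambda(\delta)$ be the solution of $H(\Lambda)=\delta$. On $[\delta_{t+1},\delta_t]$ we have $\Lambda\le\lambda_t$. Dividing (15) by $\lambda_t^2$ and summing gives
$$\frac{\tau-1}{2\kappa R}\le\int_{\delta_\tau}^{\delta_0}\frac{\mathrm d\delta}{\Lambda(\delta)^2}<\int_0^\infty\frac{H'(\lambda)}{\lambda^2}\,\mathrm d\lambda=\sum_{j\in\operatorname{supp}(x^*)}|x_j^*|\int_{|x_j^*|/2}^\infty\frac{\mathrm d\lambda}{\lambda^2}\le2k .$$
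This contradicts $\tau-1\ge4\kappa Rk$. Hence $\delta_\tau\le\epsilon k/(16\tau)$.

Finally, the gradient of $f$ at $x_{S_\tau}$ vanishes on $S_\tau$, so
$$f(\hat x)-f(x_{S_\tau})\le\frac{\kappa\nu^2}2\le\frac{\epsilon k}{16\tau}.$$
Adding the two errors and using (9) completes the proof. $\blacksquare$

### F. Proof of Corollary 5.1.1

Let $e=\|\hat x-x^*\|$ and $\zeta=\|\mathcal H_\tau(\nabla f(x^*))\|$. The gradient $\nabla f(x^*)$ vanishes on $\operatorname{supp}(x^*)$, and $\hat x$ is $\tau$-sparse. Hence $|\langle\nabla f(x^*),\hat x-x^*\rangle|\le\zeta e$. Restricted strong convexity and Theorem 5.1 give
$$\frac\rho2e^2\le\epsilon\Delta+\zeta e\le\epsilon\Delta+\frac{\zeta^2}\rho+\frac\rho4e^2 .$$
Rearranging proves the claim. $\blacksquare$
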